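\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\piref}{\pi^{\mathsf{ref}}}
\newcommand{\pihat}{\hat\pi}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\epsilon}
\newcommand{\rmax}{r_{\max}}
\newcommand{\risk}{\mathfrak R}
\newcommand{\val}{\mathrm{val}}
\DeclareMathOperator{\arccosh}{arccosh}

\title{On the Sample Complexity of Offline KL-Regularized Bandits\\ with Fewer Samples than Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
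The minimax risk of offline multi-armed bandits with Kullback--Leibler (KL) regularization is known up to logarithmic factors. It suggests that learning takes about $SAC$ samples, where $S$ is the number of contexts, $A$ the number of arms and $C$ the concentrability coefficient. We show that at fixed accuracy $\eps$ this can be too large by a power of $A$, and we find the exact exponent for bounded rewards. For fixed $C$ and inverse regularization strength $\eta\gtrsim\log A$, the sample complexity is $\Theta(SA^{1-1/k})$ whenever $\eps_k<\eps<\eps_{k-1}$, with explicit thresholds $\eps_k\asymp1/k$. For large $C$ it is $SAC\exp(-(1+o(1))\sigma)$, with $\sigma$ an explicit function of $A$, $C$, $\eta$ and $\eps$. Estimating the optimal value obeys a second staircase, whose thresholds are $\frac12\tanh^2(k^{-1}\arccosh\sqrt C)$. With one context, learning therefore takes $A^{1-\Theta(\eps)}$ samples, while predicting what learning can achieve takes $A^{1-\Theta(\sqrt\eps)}$.
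\end{abstract}

\section{Introduction}

A policy trained on logged data is often tied to the logging policy $\piref$ by a KL penalty of weight $\eta^{-1}$. Building on \citet{zhao2025} and \citet{zhao2026}, \citet{ji2026} determined the minimax risk of the tabular problem. With $n$ samples, $S$ contexts, $A$ arms and concentrability $C$, it is $\tilde\Theta(\eta SAC/n)$ under strong regularization and $\tilde\Theta(\sqrt{SAC/n})$ under weak regularization. The factor $A$ is the striking part of this result. It is absent from the unregularized rate \citep{rashidinejad2021}, yet it remains however weak the penalty is.

Inverting the second rate suggests that accuracy $\eps$ costs about $SAC/\eps^2$ samples. The lower bound supports this only for $\eps\lesssim1/\log A$: when $n<10SAC\log A$, \citet{ji2026} place the risk between $\Omega(1/\log A)$ and $O(1)$. That gap is logarithmic in the risk, but it is polynomial in the sample size. The number of samples needed for $\eps=0.2$, say, could be independent of $A$ or linear in $A$. We therefore ask:
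\begin{center}
\emph{Can a good KL-regularized policy be learned from data in which almost every arm is missing?}
\end{center}
It can, by using the few arms that happen to be logged several times. Let $n^*(\eps)$ be the minimax sample complexity for rewards in $[0,1]$. Our contributions are the following.
\begin{itemize}
\item For fixed $C>1$ and $\eta\gtrsim\log A$, the exponent of $A$ is a step function of the accuracy. We prove $n^*(\eps)=\Theta(SA^{1-1/k})$ for $\eps_k<\eps<\eps_{k-1}$, where $\eps_k$ is the root in $(0,1)$ of
\begin{equation}\label{eq:epsk}
(C-1)\,\frac{k^k}{(k+1)^{k+1}}\,(1-\eps)^{k+1}=\eps .
\end{equation}
For example, $C=5$ and $\eps=0.2$ give $\Theta(SA^{2/3})$.

\item For large $C$, up to $e^{\eta/4}$, we determine how the saving depends on regularization and coverage, with the sharp constant. We prove $n^*(\eps)=SAC\,e^{-(1+o(1))\sigma}$, where
\begin{equation}\label{eq:sigma}
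\sigma=\min_{0<L\le\log C}\Big\{L+\frac IL\Big\},\qquad
I=\int_0^{\min\{\eta\eps,\,\log A\}}\log\frac1{1-\eps+u/\eta}\,du .
\end{equation}
This holds for $\eps\le1/2$ whenever $I\gg(\log\log A)^2$, so $\eps$ may tend to zero. The algorithm knows neither $C$ nor $\eps$.

\item For one context, we find the exact exponent for estimating the optimal value. In the example above the cost is $\Theta(\sqrt A)$. It stays sublinear when $\eta$ is a large constant, where learning needs $\Omega(A)$ samples.
\end{itemize}
The polynomial saving also holds under the sub-Gaussian noise of \citet{ji2026} (Corollary~\ref{cor:subg}). Table~\ref{tab:main} compares the bounds.

\begin{table}[t]
\centering
\caption{Sample complexity at fixed accuracy $\eps$ when $\eta\gtrsim\log A$. The integers $k$ and $k'$ are determined by \eqref{eq:epsk} and \eqref{eq:epsval}. As $\eps\to0$, $k\asymp1/\eps$ and $k'\asymp1/\sqrt\eps$.}
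\label{tab:main}
\vspace{1ex}
\begin{tabular}{llll}
\toprule
Source & Task & Upper bound & Lower bound\\
\midrule
\citet{ji2026} & Policy & $\tilde O(SAC)$ & only for $\eps\lesssim1/\log A$\\
This work & Policy, fixed $C$ & $O(SA^{1-1/k})$ & $\Omega(SA^{1-1/k})$\\
This work & Policy, large $C$ & $SACe^{-(1-o(1))\sigma}$ & $SACe^{-(1+o(1))\sigma}$\\
This work & Value, fixed $C$, $S=1$ & $O(A^{1-1/k'})$ & $\Omega(A^{1-1/k'})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.} Logarithms are natural. For a distribution $\pi$ and a set $F$ of positive mass, $\pi|_F$ is $\pi$ conditioned on $F$. When a context $s$ is fixed, we write $p_a=\piref(a|s)$, $p(F)=\sum_{a\in F}p_a$, $r_a=r(s,a)$ and $\rmax=\max\{r_a:p_a>0\}$.

\section{Related Work}

\paragraph{KL-Regularized Offline Learning.}
The model, the instance class and the use of many tied optimal arms in hard instances all come from \citet{ji2026}. Related rates have been obtained for forward KL \citep{zhao2026forward} and for Markov decision processes \citep{hao2026,liu2026}. We know of no earlier result that determines a sublinear exponent of $A$ for the regularized objective.

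\paragraph{Bandits with Many Good Arms.}
The closest result is Proposition~5.4 of \citet{dem2026}. It treats unregularized offline bandits with multiple optima under uniform logging, including sample sizes below the number of arms. Its upper bound already uses the idea of restricting attention to frequently logged arms. Our problem adds a KL cost for that restriction and allows an arbitrary reference policy. It also calls for sharp constants, because a constant factor in the risk changes the exponent of $A$. Selecting a Bernoulli arm by a run of successes is classical for infinitely many arms \citep{berry1997}, where the learner may resample at will. See \citet{ji2026multi} for online regret with multiple optima.

\paragraph{Collisions and Moment Matching.}
The birthday scale $A^{1-1/k}$ governs the estimation of R\'enyi entropy of integer order \citep{acharya2017}. Lower bounds by moment matching, including Chebyshev constructions, are standard in property estimation \citep{raskhodnikova2009,wu2019}. \citet{tian2017} recover a population of coin biases from its moments, and writing a posterior mean as a ratio of moments goes back to \citet{robbins1956}. \citet{kong2020} showed for linear bandits that the optimal value can be easier to estimate than a good policy is to learn. Our thresholds of order $1/k$ and $1/k^2$ parallel the errors of the power and Lanczos methods \citep{kuczynski1992}.

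\section{Preliminaries}\label{sec:prelim}

The dataset $\cD=\{(s_i,a_i,y_i)\}_{i=1}^n$ is i.i.d., with $s_i\sim\rho$ and $a_i\sim\piref(\cdot|s_i)$. The reward $y_i\in[0,1]$ has an arbitrary law with mean $r(s_i,a_i)$. The learner knows $\piref$ and $\eta$. Its objective is $J(\pi)=\sum_s\rho(s)J_s(\pi)$, where
\[
J_s(\pi)=\sum_a\pi(a|s)r(s,a)-\eta^{-1}\KL\big(\pi(\cdot|s)\,\|\,\piref(\cdot|s)\big).
\]
By the Gibbs variational formula, the maximizer is $\pi^*(a|s)\propto p_ae^{\eta r_a}$, and
\begin{equation}\label{eq:gibbs}
V_s:=\max_\pi J_s(\pi)=\eta^{-1}\log\sum_ap_ae^{\eta r_a}\le\rmax .
\end{equation}

\paragraph{Concentrability.}
For given $S$, $A\ge2$ and $\eta$, let $\mathrm{MAB}(C)$ contain all instances in which $\pi^*(a|s)\le C\piref(a|s)$ for all $(s,a)$. Equivalently, every context satisfies
\begin{equation}\label{eq:cover}
\sum_ap_ae^{-\eta(\rmax-r_a)}\ge1/C,\qquad\text{that is,}\qquad V_s\ge\rmax-\eta^{-1}\log C .
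\end{equation}
This holds for every $\eta$ if the best arms have reference mass at least $1/C$. Conversely, \eqref{eq:cover} implies
\begin{equation}\label{eq:near}
p\{a:r_a\ge\rmax-\delta\}\ge1/C-e^{-\eta\delta}\qquad\text{for all }\delta>0 .
\end{equation}

\paragraph{Minimax Risk.}
The minimax risk, which is nonincreasing in $n$, and the sample complexity are
\[
\risk_n=\inf_{\pihat}\sup_{\mathrm{MAB}(C)}\E\big[J(\pi^*)-J(\pihat)\big],\qquad
n^*(\eps)=\min\{n:\risk_n\le\eps\}.
\]
Our results for large $C$ assume, for a sufficiently large number $Q$, that
\begin{equation}\label{eq:Q}
0<\eps\le\tfrac12,\qquad A\ge Q,\qquad Q\le C\le e^{\eta/4},\qquad I\ge Q(\log\log A)^2 .
\end{equation}
Some upper limit on $C$ is needed, since $\pi^*/\piref\le e^\eta$ always. For orientation, $I$ is within a factor $2$ of $\min\{\eta\eps^2,\eps\log A\}$.

\section{Algorithms and Suboptimality Analysis}\label{sec:alg}

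The product of $k$ rewards from one arm is unbiased for $r_a^k$. Algorithm~\ref{alg:power} uses such products to imitate the policy proportional to $p_ar_a^k$. Its output is typically supported on very few arms, but has nearly the same mean reward as that policy.

\begin{algorithm}[ht]
\caption{Power Policy (parameters $k$ and $\delta$)}\label{alg:power}
\begin{algorithmic}[1]
\FOR{each context $s$, appearing $N$ times in $\cD$}
\STATE Let $\cH=\{a:p_a\ge\delta/A\}$.
\STATE For $a\in\cH$, let $w_k(a)=\binom Nk^{-1}p_a^{1-k}\sum_{\mathcal I}\prod_{i\in\mathcal I}y_i$, where $\mathcal I$ ranges over the $k$-subsets of $\{i:(s_i,a_i)=(s,a)\}$.
\STATE Output $\pihat(\cdot|s)\propto w_k$ on $\cH$. If $N<k$ or $w_k\equiv0$, output $\piref(\cdot|s)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stair-up}
Let $C>1$, $k\ge1$ and $\eps\in(\eps_k,1)$. There are $\delta,\beta_0,M_0>0$, depending only on $(C,k,\eps)$, with the following property. If $\eta\ge\beta_0\log A$ and $n\ge M_0SA^{1-1/k}$, then Algorithm~\ref{alg:power} has expected suboptimality at most $\eps$ on $\mathrm{MAB}(C)$.
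\end{theorem}

For smaller $\eta$, the KL cost of a small support matters, and the best $k$ depends on the instance. Algorithm~\ref{alg:streak} groups arms of similar reference mass, forms candidate sets from their first rewards, and compares the candidates pessimistically on held-out data.

\begin{algorithm}[ht]
\caption{Streak Selection}\label{alg:streak}
\begin{algorithmic}[1]
\STATE Let $\ell=\log A$ and $K_0=\lceil\ell^3\rceil$. Split $\cD$ into $\cD_1$ and $\cD_2$, each of size $n_1=\lfloor n/2\rfloor$.
\FOR{each context $s$}
\STATE Form the buckets $B_j=\{a:2^{-j}\le p_a<2^{1-j}\}$, $j\ge0$.
\STATE Keep each sample $(s,a,y)\in\cD_1$, $a\in B_j$, with probability $2^{-j}/p_a$, and replace $y$ by a $\mathsf{Bern}(y)$ bit.
\STATE For $0\le i\le k\le K_0$, let $F_{j,k,i}$ be the set of arms in $B_j$ that have at least $k$ kept samples and at least $i$ ones among the first $k$.
\STATE For each such set $F$, let $N_F$ be the number of samples of $\cD_2$ in $\{s\}\times F$ and $\bar y_F$ their mean reward. If $N_F>0$, give $F$ the score $\bar y_F-\sqrt{2\ell/N_F}+\eta^{-1}\log p(F)$.
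\STATE Output $\pihat(\cdot|s)=p|_F$ for the set of highest score. If no score is positive, output $\piref(\cdot|s)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp-up}
For every $\gamma\in(0,1)$ there is $Q$ such that, under \eqref{eq:Q}, Algorithm~\ref{alg:streak} with
\[
n=\big\lceil SAC\,e^{-(1-\gamma)\sigma}\big\rceil
\]
samples has expected suboptimality at most $\eps$ on $\mathrm{MAB}(C)$.
\end{theorem}

\begin{remark}
KL-PCB, as analyzed by \citet{ji2026}, does not achieve these bounds. Take $\rho$ and $\piref$ uniform and $n=o(SA)$. In a given context, with probability $1-o(1)$, the visited arms have mass $o(1)$ and fewer than $\log A$ visits each. Their penalties then exceed $2$, so they rank below the unvisited arms, and the output is within $o(1)$ of $\piref$ in total variation.
\end{remark}

\section{Hardness Results}\label{sec:lower}

Both upper bounds are matched by instances with Bernoulli rewards.

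\begin{theorem}\label{thm:stair-low}
Let $C>1$, $k\ge1$ and $\eps\in(0,\eps_k)$. There are $c_0,\eta_0,A_0>0$, depending only on $(C,k,\eps)$, such that for all $S\ge1$, $A\ge A_0$ and $\eta\ge\eta_0$,
\[
n^*(\eps)\ge c_0\,SA\max\big\{A^{-1/(k+1)},\,e^{-\eta}\big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:sharp-low}
For every $\gamma\in(0,1)$ there is $Q$ such that, under \eqref{eq:Q},
\[
n^*(\eps)\ge SAC\,e^{-(1+\gamma)\sigma}.
\]
\end{theorem}

Theorems~\ref{thm:stair-up} and~\ref{thm:stair-low} give $n^*(\eps)=\Theta(SA^{1-1/k})$ for $k\ge2$, $\eps_k<\eps<\eps_{k-1}$ and $\eta\ge\beta_0\log A$. From \eqref{eq:epsk}, $\eps_1=(\sqrt C-1)/(\sqrt C+1)$; for any larger $\eps$, the sample size need not depend on $A$ at all. As $k\to\infty$, $k\eps_k\to W((C-1)/e)$, where $W$ is the Lambert function.

\begin{remark}[A Transition in Coverage]
Theorems~\ref{thm:sharp-up} and~\ref{thm:sharp-low} exhibit two regimes:
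\[
\sigma=\log C+\frac I{\log C}\quad\text{if }\log C\le\sqrt I,\qquad\qquad
\sigma=2\sqrt I\quad\text{otherwise}.
\]
For example, let $\eps\le1/2$ be fixed, $\eta\gg\log A$ and $C$ polynomial in $A$. Then $n^*(\eps)$ is smaller than $SAC$ by the factor $\exp\big((2+o(1))\sqrt{\log A\,\log(1/(1-\eps))}\big)$, which exceeds every power of $\log A$.
\end{remark}

\begin{remark}[When the Saving Is Polynomial]\label{rmk:poly}
Fix $C>1$ and $\eps<\min\{\eps_1,1/2\}$. If $\eta=\Omega(\log A)$, then $I=\Omega(\log A)$. Applying Theorem~\ref{thm:sharp-up} to the larger class $\mathrm{MAB}(\max\{C,Q\})$ gives $n^*(\eps)\le SA^{1-\Omega(1)}$. If $\eta_0\le\eta=o(\log A)$, Theorem~\ref{thm:stair-low} gives $n^*(\eps)\ge SA^{1-o(1)}$. So the polynomial saving begins at $\eta\asymp\log A$. This is also the order of $\eta$ at which the hypotheses of the slow-rate lower bound of \citet{ji2026} can first be met.
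\end{remark}

\begin{corollary}\label{cor:subg}
Fix $\eps\in(0,1/2]$, and allow rewards with means in $[0,1]$ and arbitrary $1$-sub-Gaussian noise. Under \eqref{eq:Q}, $\log(SAC/n^*(\eps))=\Theta(\sigma)$, where $Q$ and the implied constants depend only on $\eps$. In particular, $n^*(\eps)\le SA^{1-\Omega(1)}$ for fixed $C$ and $\eta=\Omega(\log A)$.
\end{corollary}

\section{Proof Overview of Hardness Results}\label{sec:overview}

This section is informal; complete proofs are in the appendices.

\paragraph{What the Learner Can Do.}
Draw the arm means independently from a law $G$ with an atom of mass $1/c$ at $1$. Suppose that each arm is logged $e^{-t}\ll1$ times on average. After $k$ visits, the best possible evidence is $k$ successes, which gives the posterior mean
\[
v_k=\frac{\int x^{k+1}dG}{\int x^kdG}.
\]
About an $e^{-kt}$ fraction of the arms have $k$ visits. Such arms exist only if $kt\le\log A$, and concentrating on them costs $kt/\eta$. The smallest achievable gap is thus about
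\begin{equation}\label{eq:heur}
\min_{k:\,kt\le\log A}\{1-v_k+kt/\eta\}.
\end{equation}

\paragraph{Hard Instance Construction.}
When $\eta\gg\log A$, only the largest available $k$ matters. A two-point law then maximizes $1-v_k$, which gives \eqref{eq:epsk}. For smaller $\eta$, the prior has to defeat all $k$ at once, so we want $v_k=1-\eps+kt/\eta$. Gamma laws have moment ratios of exactly this form, and we use a Gamma law censored at $1$. The product of the $v_k$ telescopes to a moment of $G$, which is at least $1/c$. Taking logarithms, the construction is possible when $\log c$ exceeds about $I/t$. The same telescoping identity drives the upper bound.

\paragraph{Spending the Coverage Budget.}
We give these arms total reference mass $c/C$ and put the rest on a useless arm. The sample size is then $SA(C/c)e^{-t}\approx SAC\exp(-\log c-I/\log c)$. Optimizing over $c\le C$ gives \eqref{eq:sigma}.

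\section{Estimating the Optimal Value}\label{sec:value}

Let $S=1$. Let $n^{\val}(\eps)$ be the least $n$ for which some estimator has $\E|\hat V-J(\pi^*)|\le\eps$ throughout $\mathrm{MAB}(C)$. Define
\begin{equation}\label{eq:epsval}
\eps^{\val}_k=\tfrac12\tanh^2\big(k^{-1}\arccosh\sqrt C\big).
\end{equation}

\begin{theorem}\label{thm:value}
Let $C>1$, $k\ge1$ and $\eps>0$. There are $\eta_0$ and $A_0$ such that, for $\eta\ge\eta_0$ and $A\ge A_0$,
\[
n^{\val}(\eps)=O(A^{1-1/k})\ \text{ if }\eps>\eps^{\val}_k,\qquad
n^{\val}(\eps)=\Omega(A^{1-1/(k+1)})\ \text{ if }\eps<\eps^{\val}_k .
\]
Here $\eta_0$, $A_0$ and the implied constants depend only on $(C,k,\eps)$.
\end{theorem}

Both tasks rely on arms that are logged $k$ times. A policy must weight these arms nonnegatively, and the monomial $x^k$ is the best it can do. An estimator may combine moments with signs, so it can use a Chebyshev polynomial. This is why $\eps_k\asymp k^{-1}$ while $\eps_k^{\val}\asymp k^{-2}$.

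\section{Conclusion and Future Work}

Under weak regularization and at fixed accuracy, offline KL-regularized bandits can be learned from polynomially fewer samples than there are arms. We found the exact exponent for fixed coverage, the sharp saving for large coverage, and the exact exponent for value estimation. Several cases remain open: accuracies equal to a threshold, the exact exponent when $C$ and $\eta/\log A$ are both small constants, the sharp constants under sub-Gaussian noise, and value estimation with many contexts.

\appendix

\section{Proof of Theorems in Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:stair-up}}

Define $w_j$ as in Algorithm~\ref{alg:power}, with $j$ in place of $k$.

\begin{lemma}\label{lem:moment}
Let $\delta\in(0,1)$ and $M\ge k/\delta$. Condition on a context having $N\ge MA^{1-1/k}$ samples. For $1\le j\le k$ and numbers $\phi_a\in[0,1]$, the sum $\sum_{a\in\cH}\phi_aw_j(a)$ has mean $\sum_{a\in\cH}p_a\phi_ar_a^j$ and variance at most $k^22^k/M$.
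\end{lemma}

\begin{proof}
The sum is a U-statistic with kernel
$\mathbf 1\{a_1=\dots=a_j\in\cH\}\,\phi_{a_1}p_{a_1}^{1-j}\,y_1\cdots y_j$,
which has the stated mean. Put $p_0=\delta/A$. If two index sets share exactly $l\ge1$ elements, the product of their kernels has mean at most $\sum_{a\in\cH}p_a^{2-l}\le p_0^{1-l}$. The fraction of such pairs is at most $\binom jl(j/N)^l$, and disjoint sets contribute no covariance. The variance is therefore at most
\[
p_0\Big[\Big(1+\frac j{Np_0}\Big)^j-1\Big]\le\frac{j^2}N\Big(1+\frac j{Np_0}\Big)^{j-1}\le\frac{k^2(2A^{1/k})^{k-1}}{MA^{1-1/k}},
\]
where the last step uses $j/(Np_0)\le A^{1/k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair-up}]
For $z\in(0,1)$ let
\begin{equation}\label{eq:psi}
\psi(z)=\max_{x\ge0}x^k(1-z-x)=\frac{k^k}{(k+1)^{k+1}}(1-z)^{k+1}.
\end{equation}
The function $(C-1)\psi(z)-z$ is decreasing and vanishes at $\eps_k$. Fix $z\in(\eps_k,\eps)$. Choose $\delta$ so small that $z+9\delta\le\eps$ and that $g=1/C-2\delta$ is positive and satisfies $(1-g)\psi(z)\le gz$. Choose $\beta_0$ so that $\eta\ge\beta_0\log A$ implies $\log(A/\delta)\le\eta\delta$, and hence $e^{-\eta\delta}\le\delta$.

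Fix a context. The output is $\piref$ or is supported on $\cH$, so its KL divergence is at most $\log(A/\delta)$. By \eqref{eq:gibbs}, its gap is at most $\rmax-\sum_a\pihat(a|s)r_a+\delta\le2$. Let $\theta=\rmax-\delta$. If $\theta<\delta$, the gap is at most $3\delta$.

Suppose $\theta\ge\delta$, and put $m_j=\sum_{a\in\cH}p_ar_a^j$. By \eqref{eq:near}, the arms of $\cH$ with $r_a\ge\theta$ have mass at least $g$. Since $x^k(1-z-x)\le-z$ for $x\ge1$, taking $x=r_a/\theta$ gives
\[
(1-z)\theta m_k-m_{k+1}\le\theta^{k+1}\big[(1-g)\psi(z)-gz\big]\le0 .
\]
Thus $m_{k+1}/m_k\ge\theta-z$. Also $m_k\ge g\delta^k$. Apply Lemma~\ref{lem:moment} with $\phi=1$ and $\phi=r$, and then Chebyshev's inequality. For a large $M=M(C,k,\delta)$ and $N\ge MA^{1-1/k}$, we get $\sum_a\pihat(a|s)r_a\ge m_{k+1}/m_k-\delta$ with probability at least $1-\delta$. The gap is then at most $z+3\delta$.

Take $M_0=2M/\delta$. Contexts with $\rho(s)<\delta/S$ have total mass at most $\delta$. Each other context has $N\ge MA^{1-1/k}$ with probability at least $1-e^{-M/4}\ge1-\delta$, after enlarging $M$. The three exceptions cost at most $2\delta$ each, so the risk is at most $z+9\delta$.
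\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp-up}}\label{app:sharp-up}

Here and in Appendix~\ref{app:sharp-low}, $\gamma$ is fixed and asymptotic notation refers to $Q\to\infty$, uniformly over \eqref{eq:Q} and over instances. Write
\[
\ell=\log A,\qquad D=\min\{\eta\eps,\ell\},\qquad f(u)=-\log(1-\eps+u/\eta).
\]
On $[0,D]$ the function $f$ is decreasing and satisfies $0\le\eps-u/\eta\le f(u)\le2\eps$. Hence
\begin{equation}\label{eq:I}
\eps D/2\le I\le2\eps D\le D,\qquad 2\sqrt I\le\sigma\le2\sqrt I+2I/\log C .
\end{equation}
In particular, $\eps\ell\to\infty$ and $\eta\eps^2\to\infty$, and so
\begin{equation}\label{eq:small}
\log\ell=o(\sigma),\qquad\sigma=o(D),\qquad \frac1\ell+\frac{\sigma+\log\eta}\eta=o(\eps).
\end{equation}

The first lemma replaces $\pi^*$ by $\piref$ restricted to a level set. Put $g_\theta=p\{a:r_a\ge\theta\}$.

\begin{lemma}\label{lem:level}
In every context of an instance in $\mathrm{MAB}(C)$, some $\theta$ satisfies
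\[
g_\theta\ge\frac1{3C}\qquad\text{and}\qquad\theta+\eta^{-1}\log g_\theta\ge V_s-\eta^{-1}\log\big(2\log^2(2eC)\big).
\]
\end{lemma}

\begin{proof}
The ratio $w_a=e^{\eta(r_a-V_s)}$ is at most $C$ and has mean $1$ under $p$. Therefore
\[
\int_{1/2}^Cp\{w\ge z\}\,dz\ge\frac12>\int_{1/2}^C\frac{dz}{2z\log^2(eC/z)},
\]
and some $z\in[1/2,C]$ has $p\{w\ge z\}\ge1/(2z\log^2(eC/z))$. Take $\theta=V_s+\eta^{-1}\log z$. The second claim is immediate. The first follows from $z\log^2(eC/z)\le4C/e$.
\end{proof}

The second lemma shows that the algorithm competes with every such level set. It does not assume concentrability.

\begin{lemma}\label{lem:oracle}
Assume \eqref{eq:Q}, and let $n$ be as in Theorem~\ref{thm:sharp-up}. Fix any instance, a context with $\rho(s)\ge1/(S\ell)$, and $\theta$ with $g_\theta\ge1/(3C)$. With probability $1-O(1/\ell)$, Algorithm~\ref{alg:streak} satisfies
\[
J_s(\pihat)\ge\theta+\eta^{-1}\log g_\theta-(1-\gamma/60)\eps .
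\]
\end{lemma}

\begin{proof}
\emph{Step 1: selection.} Let $r_F$ be the mean reward of $p|_F$, so that $J_s(p|_F)=r_F+\eta^{-1}\log p(F)$. There are at most $A(K_0+1)^2$ nonempty candidates, and they are independent of $\cD_2$. By Hoeffding's inequality and a union bound, with probability $1-O(1/A)$ every scored set has $|\bar y_F-r_F|\le\sqrt{2\ell/N_F}$. On this event,
\begin{equation}\label{eq:select}
J_s(\pihat)\ge\max\Big\{0,\ J_s(p|_F)-2\sqrt{2\ell/N_F}\Big\}\quad\text{for every candidate }F.
\end{equation}
This proves the lemma if $\theta<1/\ell$. Assume from now on that $1/\ell\le\theta\le1$, and call an arm good if $r_a\ge\theta$.

\emph{Step 2: choosing a bucket.} Good arms lighter than $g_\theta/(4A)$ have total mass at most $g_\theta/4$. The other good arms have masses in $[g_\theta/(4A),g_\theta]$, so they lie in at most $2\ell$ buckets. Buckets whose good arms make up less than a $g_\theta/4$ fraction of their mass contain good mass at most $g_\theta/4$ in total. Hence some bucket $B=B_j$ has good mass $g$ with
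\[
g\ge\frac{g_\theta}{4\ell}\ge\frac1{12C\ell},\qquad 1\le c:=\frac{p(B)}g\le\frac4{g_\theta}\le12C .
\]
The number of kept samples of each arm of $B$ is binomial with the same mean $\nu=n_1\rho(s)2^{-j}$. Since $n_1\ge n/3$ and $cg\le2A\cdot2^{-j}$,
\begin{equation}\label{eq:nu}
n_1\rho(s)g\ge\frac{Ae^{-(1-\gamma)\sigma}}{36\ell^2}=A^{1-o(1)},\qquad
\nu\ge\frac{c\,e^{-(1-\gamma)\sigma}}{72\ell^2}.
\end{equation}
We claim that, with probability $1-O(1/\ell)$, some candidate $F$ built from $\cD_1$ satisfies
\begin{equation}\label{eq:goal}
n_1\rho(s)p(F)\ge A^{\gamma/5},\qquad
J_s(p|_F)\ge\theta+\eta^{-1}\log(g/2)-(1-\gamma/50)\eps-2/\ell .
\end{equation}
The first inequality gives $N_F\ge\ell^3$ with probability $1-O(1/\ell)$. The lemma then follows from \eqref{eq:select} and \eqref{eq:small}, because $g/2\ge g_\theta/(8\ell)$.

\emph{Step 3: the case $\nu\ge\ell^4$.} By the Chernoff and Hoeffding bounds, with probability $1-O(1/A)$ every arm of $B$ has at least $K_0$ kept samples, and the average of its first $K_0$ bits is within $1/\ell$ of its mean. Take $k=K_0$ and $i=\lceil K_0(\theta-1/\ell)\rceil$. The set $F_{j,k,i}$ contains all good arms of $B$, and it contains only arms with $r_a\ge\theta-2/\ell$. With \eqref{eq:nu}, this gives \eqref{eq:goal}.

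\emph{Step 4: the case $\nu<\ell^4$, available streak lengths.} Set
\[
L=\min\{\log C,\max\{\log c,\log\ell\}\},\qquad t=(1-\gamma/2)I/L .
\]
Then $L\to\infty$ and $\log c-\log12\le L\le\log c+\log\ell$. By the definition of $\sigma$, we have $(1-\gamma)\sigma\le L+t-\gamma\sigma/2$. So \eqref{eq:nu} and \eqref{eq:small} give
\[
\nu\ge\frac{e^{-t+\gamma\sigma/2}}{72\ell^3}\ge\ell^6e^{-t},\qquad\text{and hence}\qquad e^{-t}\le\ell^{-2}.
\]
Let $U=(1-\gamma/4)D$ and $K=\lceil U/t\rceil$. Then $K\le\ell$, and \eqref{eq:I} gives $K\le4L/\eps+1\le5L/\eps$.

Let $h_k$ be the probability that a given arm of $B$ has at least $k$ kept samples. For $1\le k\le\ell$, divide $\cD_1$ into $k$ blocks of size at least $n_1/(2k)$. Each block contains a kept sample of the arm with probability at least $1-e^{-\nu/(2k)}\ge\frac12\min\{1,\nu/(2\ell)\}$. Since $\theta\ge1/\ell$, it follows that
\begin{equation}\label{eq:hk}
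h_k\theta^k\ge e^{-kt}\ge A^{-(1-\gamma/4)}\qquad(0\le k<K).
\end{equation}

\emph{Step 5: a good streak length.} Put $m_k=\sum_{a\in B}p_ar_a^k\ge g\theta^k$ and $v_k=m_{k+1}/m_k$. Since $m_0=cg$, telescoping gives
\[
\sum_{k<K}\log(\theta/v_k)\le\log c\le L+\log12 .
\]
Since $f$ is nonnegative and decreasing on $[0,D]$,
\[
\sum_{k<K}f(kt)\ge\frac1t\int_0^Uf\ge\frac{(1-\gamma/4)I}t\ge(1+\gamma/4)L .
\]
The two sums differ by at least $\gamma L/5$. So some $k<K$ has $\log(\theta/v_k)\le f(kt)-\gamma\eps/25$. Write $z=kt/\eta\le(1-\gamma/4)\eps$. As $1-\eps\ge1/2$, we obtain $v_k\ge\theta(1-\eps+z+\gamma\eps/50)$. Because $\theta\le1$ and $\eps-z-\gamma\eps/50\ge0$, this yields
\begin{equation}\label{eq:vk}
v_k-kt/\eta\ge\theta-(1-\gamma/50)\eps .
\end{equation}

\emph{Step 6: concentration.} Let $F=F_{j,k,k}$ for this $k$. An arm $a\in B$ belongs to $F$ with probability $h_kr_a^k$. By Lemma~\ref{lem:aux}(i), these events are pairwise nonpositively correlated. Put $\mu=h_km_k\ge ge^{-kt}$. The sums $\sum_{a\in F}p_a$ and $\sum_{a\in F}p_ar_a$ have means $\mu$ and $\mu v_k$, and variances at most $2^{1-j}\mu$. By \eqref{eq:nu} and \eqref{eq:hk},
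\[
n_1\rho(s)\mu\ge A^{\gamma/4-o(1)},\qquad 2^j\mu=n_1\rho(s)\mu/\nu\ge A^{\gamma/4-o(1)} .
\]
By Chebyshev's inequality, both sums are within $\mu/\ell$ of their means with probability $1-O(1/\ell)$. Then $p(F)\ge\mu/2$ and $r_F\ge v_k-2/\ell$. Together with \eqref{eq:vk}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp-up}]
A set with positive score has $\log(1/p(F))<\eta$, so the gap in any context is always at most $2$. Contexts with $\rho(s)<1/(S\ell)$ have total mass at most $1/\ell$. In the others, apply Lemma~\ref{lem:oracle} with the level from Lemma~\ref{lem:level}. Since $\log C\le\eta$, the risk is at most
\[
(1-\gamma/60)\eps+O(\eta^{-1}\log\eta)+O(1/\ell).
\]
By \eqref{eq:small}, this is at most $\eps$ for large $Q$.
\end{proof}

\section{Proof of Theorems in Section~\ref{sec:lower}}

The next lemma is the rigorous form of \eqref{eq:heur}. Write $A'=A-1$.

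\begin{lemma}\label{lem:bayes}
Let $G$ be a law on $[0,1]$ with $G(\{1\})\ge q>1/c$, where $c\le C$. Put $v_k=\int x^{k+1}dG/\int x^kdG$. Let $t>0$ and $K\in\{0,1,\dots,\infty\}$. If $n\le e^{-t}SA'C/c$, then
\[
\risk_n\ge\min\Big\{1-\frac{\log C}\eta,\ \min_{0\le k\le K}\Big(1-v_k+\frac{kt}\eta\Big)-\frac{\log c}\eta\Big\}
-\frac2\eta-A'e^{-(K+1)t}-\frac{2q}{A'(q-1/c)^2}.
\]
\end{lemma}

\begin{proof}
Let $\rho$ be uniform and $u=c/C$. In each context, $A'$ arms have reference mass $u/A'$ each and Bernoulli rewards. The last arm has mass $1-u$ and reward $0$. A policy with KL divergence above $\eta$ is worse than $\piref$ for every reward function. We may therefore assume that $J_s(\pihat)\in[-1,1]$.

Let $\Pi=G^{\otimes A'}$, and let $\mathcal E$ be the event that at least $A'/c$ coordinates equal $1$. By Chebyshev's inequality for $\mathsf{Bin}(A',q)$,
\[
\Pi(\mathcal E^{\mathsf c})\le\xi:=\frac q{A'(q-1/c)^2}.
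\]
Draw the mean vectors of the contexts independently from $\Pi(\cdot|\mathcal E)$. The arms of mean $1$ have mass at least $1/C$. Hence the instance lies in $\mathrm{MAB}(C)$, and $V_s\ge1-\eta^{-1}\log C$.

Fix $s$ and replace the prior of this one context by $\Pi$. This changes $\E J_s(\pihat)$ by at most $2\xi$. Now an arm with $k$ visits and $i$ successes has posterior proportional to $x^i(1-x)^{k-i}dG(x)$. By Lemma~\ref{lem:aux}(ii), its posterior mean is at most $v_i\le v_k$. Let $N_a$ be the number of visits to $(s,a)$, and set
\[
Y=1+\frac u{A'}\sum_{a\le A'}\exp\big(\eta v_{\min\{N_a,K\}}\big)\ge1 .
\]
Since $J_s$ is affine in the rewards, we may apply \eqref{eq:gibbs} to the posterior means. This gives
\[
\E[J_s(\pihat)\mid\cD]\le\eta^{-1}\log Y+\mathbf 1\Big\{\max_{a\le A'}N_a>K\Big\}.
\]
We have $\PP(N_a\ge k)\le\binom nk(u/(SA'))^k\le e^{-kt}/k!$. Thus the indicator has mean at most $A'e^{-(K+1)t}$, and $\E Y\le1+ue^{1+\eta\Phi}$, where $\Phi=\max_{k\le K}(v_k-kt/\eta)$. By Jensen's inequality,
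\[
\E J_s(\pihat)\le\max\{0,\Phi+\eta^{-1}\log u\}+2/\eta+A'e^{-(K+1)t}.
\]
Add $2\xi$ to return to the original prior, subtract the result from $1-\eta^{-1}\log C$, and average over $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stair-low}}

\begin{proof}
Fix $z\in(\eps,\eps_k)$, so that $(C-1)\psi(z)>z$. Choose $q\in(1/C,1)$ with $(1-q)\psi(z)\ge qz$. Let $G$ put mass $q$ at $1$ and mass $1-q$ at $k(1-z)/(k+1)$, the maximizer in \eqref{eq:psi}. Then
\[
\int x^k(1-z-x)\,dG=(1-q)\psi(z)-qz\ge0,
\]
so $v_0\le\dots\le v_k\le1-z$. Let $\delta=(z-\eps)/2$. Apply Lemma~\ref{lem:bayes} with $c=C$ in two ways.

First take $K=k$ and $e^{-t}=(\delta/A')^{1/(k+1)}$. Second take $K=\infty$ and $t=\eta$, so that every term of the inner minimum except the first is at least $1$. In both cases, $n\le e^{-t}SA'$ implies
\[
\risk_n\ge z-\delta-(2+\log C)/\eta-O(1/A).
\]
This exceeds $\eps$ for large $\eta_0$ and $A_0$, and so $n^*(\eps)>e^{-t}SA'$ for both choices of $t$.
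\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp-low}}\label{app:sharp-low}

\begin{proof}
We use the notation of Appendix~\ref{app:sharp-up}. Let $L=\min\{\log C,\sqrt I\}$, so that $\sigma=L+I/L$ and $L\to\infty$. Set
\[
c=e^L,\quad q=2/c,\quad t=(1+\gamma)I/L,\quad\tau=t/\eta,\quad K=\lfloor\ell/t\rfloor+1,\quad\eps'=(1+\gamma/10)\eps .
\]
For large $Q$ we have $e^{-t}SA'C/c\ge SACe^{-(1+\gamma)\sigma}$. It therefore suffices to find $G$ for which the bound of Lemma~\ref{lem:bayes} exceeds $\eps$.

Let $I'$ be the integral in \eqref{eq:sigma} with $\eps'\le0.55$ in place of $\eps$. Extended by zero, the two integrands differ by at most $(\eps'-\eps)/0.45$, on an interval of length at most $1.1D$. So \eqref{eq:I} gives $I'\le(1+\gamma/2)I$.

Let $\Gamma$ have the Gamma law with shape $(1-\eps')/\tau$ and scale $\tau$. Its moments are
\[
\E\Gamma^k=\prod_{i<k}(1-\eps'+i\tau).
\]
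Put $X=\min\{\Gamma,1\}$. Let $G$ be the mixture of the point mass at $1$, with weight $q$, and the law of $X$, with weight $1-q$. We claim that
\begin{equation}\label{eq:equalize}
1-v_k+k\tau\ge(1-o(1))\eps'\qquad\text{for all }0\le k\le K .
\end{equation}

This is clear if $k\tau>\eps'$, so assume $k\tau\le\eps'$. Then $(k-1)t\le\min\{\eta\eps',\ell\}$. Comparing the sum with an integral gives
\[
-\log\E\Gamma^k\le\log\frac1{1-\eps'}+\frac{I'}t\le1+(1-\gamma/4)L .
\]
Reweighting the law of $\Gamma$ by $\Gamma^k$ gives a Gamma law with mean $1-\eps'+k\tau\le1$. By Lemma~\ref{lem:aux}(iii), it has mass at least $1/2$ on $[0,1]$. Hence $\E X^k\ge\frac12\E\Gamma^k$, and
\[
q/\E X^k=O(e^{-\gamma L/4})=o(1).
\]
Moreover, $X^k/\Gamma^k$ is a nonincreasing function of $\Gamma$. Lemma~\ref{lem:aux}(ii) gives
\[
\frac{\E X^{k+1}}{\E X^k}\le\frac{\E[\Gamma X^k]}{\E X^k}\le\frac{\E\Gamma^{k+1}}{\E\Gamma^k}=1-\eps'+k\tau .
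\]
Combining the last two displays,
\[
1-v_k=\frac{(1-q)\E[X^k(1-X)]}{q+(1-q)\E X^k}\ge(1-o(1))(\eps'-k\tau),
\]
which proves \eqref{eq:equalize}.

We now bound the other terms in Lemma~\ref{lem:bayes}. By \eqref{eq:Q}, $1-\eta^{-1}\log C\ge3/4>\eps'$. By \eqref{eq:small}, $(L+2)/\eta=o(\eps)$. Since $Kt>\ell$ and $t\ge\sqrt I$, we have $A'e^{-(K+1)t}\le e^{-\sqrt I}=o(1/\ell)$. The last term equals $4c/A'$, which is $o(1/\ell)$ because $L\le\sqrt\ell$. Thus $\risk_n\ge(1-o(1))\eps'-o(\eps)>\eps$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:subg}}

\begin{proof}
Bernoulli noise is $1$-sub-Gaussian, so Theorem~\ref{thm:sharp-low} still applies. For the upper bound, let $h=\sqrt{2\log(4/\eps)}$ and $R=2h+1$. Clip each reward to $[-h,h+1]$, which changes its mean by at most $\int_h^\infty e^{-x^2/2}dx\le\eps/4$. Then map it to $[0,1]$ by $y\mapsto(y+h)/R$.

Run Algorithm~\ref{alg:streak} on the new rewards with $\tilde\eta=R\eta$. The new objective satisfies $|R\tilde J_s-h-J_s|\le\eps/4$. Put $\tilde\eps=\eps/(2R)$. By \eqref{eq:I}, the quantities in \eqref{eq:sigma} for $(\tilde\eta,\tilde\eps)$ satisfy $\tilde I\ge I/(16R)$ and $\tilde\sigma\ge\sigma/(16R)$.

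Take $\theta$ from Lemma~\ref{lem:level} for the original means. Every arm with $r_a\ge\theta$ has new mean at least $\tilde\theta=(\theta+h-\eps/4)/R$. Apply Lemma~\ref{lem:oracle} at level $\tilde\theta$, with $\gamma=1/2$ and $n=\lceil SACe^{-\tilde\sigma/2}\rceil$. In each context with $\rho(s)\ge1/(S\ell)$, with probability $1-O(1/\ell)$,
\[
J_s(\pihat)\ge V_s-o(1)-\eps/2-(1-1/120)\eps/2 .
\]
The gap is always at most $1+R$, so the risk is at most $\eps$ for large $Q$. The last claim follows as in Remark~\ref{rmk:poly}.
\end{proof}

\section{Proof of Theorem~\ref{thm:value}}

Let $T_k$ be the Chebyshev polynomial of the first kind, and put
\[
P(x)=T_k(\sqrt x)^2=\tfrac12\big(1+T_k(2x-1)\big).
\]
This polynomial has degree $k$, maps $[0,1]$ into $[0,1]$, and increases on $[1,\infty)$. Let $b_k=1-2\eps_k^{\val}$. Then $b_k^{-1/2}=\cosh(k^{-1}\arccosh\sqrt C)$, so $P(1/b_k)=C$.

\begin{proof}[Proof of the upper bound]
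Choose $b\in(0,b_k)$ with $(1-b)/2<\eps$. Since $P(1/b)>C$, there is $\delta>0$ with
\[
(1/C-2\delta)P(1/b)\ge1+2\delta,\qquad(1-b)/2+4\delta\le\eps .
\]
Choose $\eta_0$ so that $e^{-\eta_0\delta}\le\delta$ and $\log C\le\eta_0\delta$.

For $x\in[\delta,1]$, let $\Psi(x)=\sum_{a\in\cH}p_aP(r_a/x)$. This is a linear combination of the moments $\sum_{a\in\cH}p_ar_a^j$, $0\le j\le k$, with coefficients bounded in terms of $(k,\delta)$. Define $\hat\Psi$ by replacing the $j$th moment with $\sum_{a\in\cH}w_j(a)$ for $j\ge1$. By Lemma~\ref{lem:moment}, if $n\ge MA^{1-1/k}$ for a large $M$, then $\sup_x|\hat\Psi(x)-\Psi(x)|<\delta$ with probability at least $1-\delta$.

Let $\hat x$ be the largest $x\in[\delta,1]$ with $\hat\Psi(x)\ge1+\delta$, or $0$ if there is none. Output $\hat V=\min\{1,\hat x+(1-b)/2\}$.

Work on the event above. For $x\ge\rmax$ we have $\Psi(x)\le1$, so $\hat x\le\rmax$. If $x=b(\rmax-\delta)$ is at least $\delta$, then \eqref{eq:near} gives $\Psi(x)\ge(1/C-2\delta)P(1/b)\ge1+2\delta$, so $\hat x\ge x$. In all cases, therefore,
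\[
0\le\rmax-\hat x\le1-b+2\delta .
\]
Hence $|\hat V-\rmax|\le(1-b)/2+2\delta$. By \eqref{eq:gibbs} and \eqref{eq:cover}, $|J(\pi^*)-\rmax|\le\delta$. The failure event adds at most $\delta$ to the expected error, which is thus at most $\eps$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Choose $b\in(b_k,1)$ with $(1-b)/2>\eps$, and put $C'=P(1/b)\in(1,C)$. Consider the nodes $x_j=b\cos^2(j\pi/(2k))$ for $0\le j\le k$, which decrease from $b$ to $0$. By Lagrange interpolation, every polynomial $\varphi$ of degree at most $k$ satisfies
\[
\varphi(1)=\sum_{j=0}^k(-1)^j\alpha_j\varphi(x_j),\qquad\alpha_j=\prod_{i\ne j}\frac{1-x_i}{|x_j-x_i|}>0 .
\]
We have $P(x_j/b)=\cos^2(j\pi/2)$. Taking $\varphi=P(\cdot/b)$ gives $\sum_{j\text{ even}}\alpha_j=C'$, and then $\varphi=1$ gives $\sum_{j\text{ odd}}\alpha_j=C'-1$.

Let $G_0$ put mass $\alpha_j/C'$ on $x_j$ for even $j$. Let $G_1$ put mass $\alpha_j/C'$ on $x_j$ for odd $j$, and mass $1/C'$ on $1$. These are probability laws with the same first $k$ moments. Their largest support points are $b$ and $1$. Each of these points has mass at least $1/C'>1/C$, because $\alpha_0\ge1$.

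Let $\piref$ be uniform, and draw Bernoulli means independently from $G_0$ or from $G_1$. With probability $1-O(1/A)$, the instance lies in $\mathrm{MAB}(C)$ and its value is within $\eta^{-1}\log C$ of $b$ or of $1$, respectively.

Condition on an action sequence in which no arm appears more than $k$ times. The law of the rewards then depends only on the first $k$ moments of the prior. So the two marginal laws of $\cD$ are within $A(n/A)^{k+1}$ in total variation. For any $\delta\in(0,1)$, this is at most $\delta$ when $n\le\delta^{1/(k+1)}A^{1-1/(k+1)}$. Every estimator $\hat V\in[0,1]$ then satisfies
\[
\E_0|\hat V-b|+\E_1|\hat V-1|\ge(1-b)(1-\delta).
\]
Its worst-case error on $\mathrm{MAB}(C)$ is therefore at least $(1-b)(1-\delta)/2-\eta^{-1}\log C-O(1/A)$. This exceeds $\eps$ for small $\delta$ and large $\eta_0$ and $A_0$.
\end{proof}

\section{Auxiliary Lemmas}

We use Hoeffding's inequality, the Chernoff bound $\PP(N\le\E N/2)\le e^{-\E N/8}$ for binomial $N$, and the following known facts.

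\begin{lemma}\label{lem:aux}
\begin{enumerate}
\item[(i)] \citep{joagdev1983} Distinct coordinates $N_a,N_b$ of a multinomial vector satisfy $\PP(N_a\ge k,N_b\ge k)\le\PP(N_a\ge k)\,\PP(N_b\ge k)$.
\item[(ii)] (Chebyshev's association inequality) Let $Z$ be integrable, and let $\varphi\ge0$ be bounded with $\E\varphi(Z)>0$. If $\varphi$ is nonincreasing, then $\E[Z\varphi(Z)]/\E\varphi(Z)\le\E Z$. If $\varphi$ is nondecreasing, the reverse inequality holds.
\item[(iii)] \citep{chen1986} The median of a Gamma law is smaller than its mean.
\end{enumerate}
\end{lemma}

\end{document}
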